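# The Exact Minimax Risk for Quadratic Functionals in Gaussian White Noise, and a Second Elbow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function is observed in Gaussian white noise of level $\sigma$, its coefficients satisfy $|x_j|\le j^{-p}$, and $\sum j^q x_j^2$ is to be estimated. Fan (1988) found the order of the minimax mean squared error, which has an elbow at $p=q+3/4$. We determine the exact constant, over all estimators, below and at this elbow, and the exact second term of the risk above it. That term has an elbow of its own at $p=1+3q/2$. It is positive for smaller $p$. For larger $p$ it is negative and of order $\sigma^{8/3}$, with a constant given by the first zero of the Airy function. All cases follow from one formula, valid for regularly varying weights and side lengths. Quadratic estimators are never asymptotically minimax when $p\le q+3/4$, and never second-order minimax when $p>q+3/4$.

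**Key Words and Phrases:** Quadratic functionals, Exact minimax constant, Second-order risk, Hyperrectangles, Van Trees inequality, Airy function.

## 1. Introduction

Let $dY(t)=f(t)\,dt+\sigma\,dW(t)$ be observed on $[0,1]$, with $W$ a Wiener process. In an orthonormal basis the data become

$$y_j=x_j+\sigma z_j\qquad (j=1,2,\dots),\tag{1.1}$$

where the $z_j$ are independent standard normal variables. We work in this sequence model and put

$$Q(x)=\sum_j\lambda_jx_j^2,\qquad \Sigma=\{x:|x_j|\le A_j\},\qquad R(\sigma)=\inf_T\sup_{x\in\Sigma}E_x(T-Q(x))^2 .$$

The infimum is over all measurable estimators.

For $\lambda_j=j^q$ and $A_j=j^{-p}$, Fan (1988, 1991) proved that $R(\sigma)$ has order $\sigma^2$ if $p\ge q+3/4$, and otherwise has order $\sigma^\nu$, where

$$\nu=4-\frac{4(2q+1)}{4p-1}.$$

In the second case his tabulated lower bounds for the root risk are between 3% and 15% of his upper bounds. We close this gap and go one term further. For $q>-1/2$ we prove that

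$$R(\sigma)=\begin{cases}(K+o(1))\,\sigma^\nu, & \frac{q+1}2<p<q+\frac34,\\[3pt] 4\zeta(2p-2q)\sigma^2+(K+o(1))\,\sigma^\nu, & q+\frac34\le p<1+\frac{3q}2,\\[3pt] 4\zeta(2p-2q)\sigma^2+(K^*+o(1))\,\sigma^{8/3}, & p=1+\frac{3q}2,\\[3pt] 4\zeta(2p-2q)\sigma^2-\big(\alpha[32\zeta(2p-3q)]^{2/3}+o(1)\big)\sigma^{8/3}, & p>1+\frac{3q}2 .\end{cases}\tag{1.2}$$

Here $\zeta$ is the Riemann zeta function and $-\alpha=-2.3381\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$. The constants $K>0$ and $K^*$ are the values of explicit Gaussian problems that do not involve $\sigma$. We have no closed form for them. We give closed-form bounds for both, and finite-dimensional approximations of $K$ with an explicit error.

The closest earlier work on constants is by Donoho and Nussbaum (1990). They treat $Q$ as a linear functional of the squares $x_j^2$ and obtain estimators that are asymptotically minimax among *quadratic* rules and rate optimal among all rules. The leading term of (1.2) for $p>q+3/4$ belongs to classical efficiency theory; see Ibragimov, Nemirovskii and Khas'minskii (1986) and Bickel and Ritov (1988). For ellipsoids, Butucea and Méziani (2011) give upper bounds for the irregular constant and for a second-order term, without matching lower bounds. Other developments concern adaptation (Efromovich and Low (1996), Laurent and Massart (2000), Klemelä (2006)) and rates over sets that are not quadratically convex (Cai and Low (2005), Collier, Comminges and Tsybakov (2017)). To our knowledge, the constants for $p\le q+3/4$ and all the second terms in (1.2) are new.

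Several of our tools are borrowed. The passage to squares is that of Donoho and Nussbaum. Priors with random signs were used by Fan, and they underlie the sharp testing theory in Ingster and Suslina (2003). The link between second-order minimaxity, differential inequalities and ground states comes from the finite-dimensional theory of Levit (1980, 1985) and Bickel (1981). Our lower bound keeps the remainder that is discarded in the van Trees inequality (Gill and Levit (1995)); Young (2026) sharpens that inequality in another way. The remainder is itself a Bayes risk for the high frequencies. This lets us treat low and high frequencies together without losing a constant.

**Contents of Paper:** Section 2 evaluates the best quadratic estimator. Section 3 defines and bounds $K$. Section 4 constructs better estimators and states the main result, Theorem 3. Section 5 describes the matching lower bound, and Section 6 treats general hyperrectangles. Proofs are in Section 7.

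## 2. Quadratic estimators

Until Section 6, the sequences $\lambda_j$ and $A_j$ are positive and regularly varying: for each $t>0$,

$$\lambda_{[jt]}/\lambda_j\to t^q,\qquad A_{[jt]}/A_j\to t^{-p},\qquad\text{where } q>-\tfrac12,\quad p>\tfrac{q+1}2 .$$

We use the positive numbers

$$a=2q+1,\qquad b=2p-q-1,\qquad d=a+b=2p+q,\qquad \gamma=2b/a .$$

Let $n=n(\sigma)$ be the largest integer with $\sqrt n\,A_n^2\ge\sigma^2$, and let $S_k(N)=\sum_{j\le N}\lambda_j^kA_j^2$. Put

$$V=4\sigma^2S_2(n),\qquad \eta=n\lambda_nA_n^2,\qquad \beta=\big(32\sigma^4S_3(n)\big)^{1/3},\qquad \omega^2=\eta^2+\beta^2 .\tag{2.1}$$

The quantity $V$ is the information bound for the first $n$ coordinates at a vertex of $\Sigma$. The scale $\eta$ is the size of the error caused by frequencies comparable to $n$. The scale $\beta$ will be the size of the best shrinkage near a vertex.

Call an estimator quadratic if it is a polynomial of degree at most two in finitely many $y_j$, or a mean square limit of such polynomials at every $x\in\Sigma$. Let $R_Q(\sigma)$ be the minimax risk within this class.

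**Theorem 1:** *As $\sigma\to0$,*

$$R_Q(\sigma)=V+K_Q\eta^2+o(\omega^2),\qquad K_Q=\frac{2d}{ab}\left(\frac{d}{8b(a+2b)}\right)^{a/(a+2b)} .$$

The constant $K_Q$ is the one produced by the method of Donoho and Nussbaum (1990), and we claim no novelty for it. We need the expansion to this accuracy for comparison with $R(\sigma)$.

## 3. The limiting linear problem

Consider the observation

$$dZ(t)=\theta(t)\,dt+\sqrt2\,dW(t),\quad t>0,\qquad \theta\in L^2(0,\infty),\quad 0\le\theta(t)\le t^{-2p}.\tag{3.1}$$

Define $K=K(p,q)$ as the minimax mean squared error, over all estimators, for $\int_0^\infty t^q\theta(t)\,dt$ in (3.1).

A *grid* $\mathcal P$ is a sequence $0<t_0<\dots<t_m$ with $t_0\le1$ and $m\ge1$. Set

$$I_k=(t_{k-1},t_k],\qquad v_k=2\int_{I_k}t^{2q}dt,\qquad \bar u_k=\tfrac12v_kt_k^{-d},\qquad \kappa=\max_k\,(t_k/t_{k-1})^d .$$

The grid defines a bounded normal means problem:

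$$Z_k\sim N(u_k,v_k)\ \text{ independently},\qquad u\in U=\prod_{k=1}^m[0,\bar u_k],\qquad L(u)=\sum_k u_k .\tag{3.2}$$

Write $E_u$ for expectation in (3.2), and $K_{\mathcal P}$ for the minimax mean squared error for $L(u)$.

**Theorem 2:** *For every grid,*

$$K_{\mathcal P}\le K\le 2t_0^a/a+\big(\kappa\sqrt{K_{\mathcal P}}+t_m^{-b}/b\big)^2 .\tag{3.3}$$

*In particular $K=\sup_{\mathcal P}K_{\mathcal P}$. Moreover,*

$$\max\Big\{0.8,\ \sqrt{(1+\gamma)e^{-\gamma}}\Big\}\,K_Q\ \le\ K\ <\ K_Q .\tag{3.4}$$

The left side of (3.4) is a hardest one-dimensional subproblem bound, as in Donoho and Liu (1991). The possibility of strictly improving a linear minimax estimator goes back to Sacks and Strawderman (1982).

The irregular range $p<q+3/4$ is the range $\gamma<1$. The four rows of Table 4.1 in Fan (1988) correspond to four values of $\gamma$. The table below shows that even the closed-form bounds (3.4) leave little room.

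**Table 3.1: Square root of the ratio of the lower bound to the upper bound**

| $\gamma$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Fan (1988), best over $q=0,\dots,4$ | 0.050 | 0.086 | 0.117 | 0.143 |
| Bounds (3.4), any $q$ | 0.995 | 0.984 | 0.968 | 0.948 |

## 4. Nonquadratic estimators

Fix a grid and an integer $J\ge0$. Let $N=[nt_0]$ and $\mathcal B_k=\{j:j/n\in I_k\}$. With auxiliary independent standard normal variables $\varepsilon_k$, define

$$\hat s=\frac{4\sigma^2}{\omega^2}\sum_{j\le J}\lambda_j^2(A_j^2+\sigma^2-y_j^2),\qquad \hat Z_k=\frac1{\kappa\eta}\sum_{j\in\mathcal B_k}\lambda_j(y_j^2-\sigma^2)+\sqrt{(1-\kappa^{-2})v_k}\;\varepsilon_k .$$

The statistic $\hat s$ estimates how far the information bound at $x$ falls below its value at a vertex. The vector $\hat Z$ imitates (3.2).

Let $\mathcal D$ be the class of $C^2$ functions $\delta(s,z)$ on $\mathbb R\times\mathbb R^m$ that are bounded together with their first and second derivatives. Our estimators are

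$$T=\sum_{j\le N}\lambda_j(y_j^2-\sigma^2)+\frac\omega\kappa\,\delta(\hat s,\hat Z),\qquad\delta\in\mathcal D .\tag{4.1}$$

Averaging over the $\varepsilon_k$ removes the randomization without increasing the risk.

The choice of $\delta$ leads to the following problem. For arbitrary numbers $\eta,\beta\ge0$, let

$$M_{\mathcal P}(\eta,\beta)=\inf_{\delta\in\mathcal D}\ \sup_{s\ge0,\,u\in U}\Big\{E_u\big[(\delta(s,Z)-\eta L(u))^2-\beta^3\,\partial_s\delta(s,Z)\big]-s\Big\},\tag{4.2}$$

and let $M=\sup_{\mathcal P}M_{\mathcal P}$. The function $M$ depends only on $p$ and $q$.

**Lemma 4.1:**

*(a) We have $M(\eta,\beta)\le K\eta^2$ and*

$$0\le M(\eta,\beta)-(K\eta^2-\alpha\beta^2)\le2\sqrt{\alpha K/3}\;\eta\beta .$$

*(b) The function $M$ is continuous on $[0,\infty)^2$ and homogeneous of degree two.*

*(c) As $\eta\to0$, $(M(\eta,1)+\alpha)/\eta^2\to\infty$.*

Thus $M(\eta,0)=K\eta^2$ and $M(0,\beta)=-\alpha\beta^2$. Part (c) shows that $M$ is not simply the sum of these two functions.

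**Theorem 3:** *With the quantities (2.1), as $\sigma\to0$,*

$$R(\sigma)=V+M(\eta,\beta)+o(\eta^2+\beta^2).$$

**Corollary 4.1:** *For $\lambda_j=j^q$ and $A_j=j^{-p}$, formula (1.2) holds with $K^*=M\big(1,(16\pi^2/3)^{1/3}\big)$.*

**Corollary 4.2:** *The difference $R_Q(\sigma)-R(\sigma)$ has exact order $\omega^2$. For $\lambda_j=j^q$ and $A_j=j^{-p}$, this order is $\sigma^{\min(\nu,\,8/3)}$.*

**Example 1:** Take $Q=\int f^2$ and $A_j=j^{-p}$. At $p=3/4$ we have $R(\sigma)\sim(4\zeta(3/2)+K)\sigma^2$. The efficiency of the truncation estimator, which Fan proved for $p>3/4$, therefore fails at the endpoint. The second elbow is at $p=1$. There $K_Q=4\cdot12^{-1/3}$, and (3.4) with Lemma 4.1(a) gives $-31.5<K^*<-22.3$.

**Example 2:** Take $Q=\int(f^{(k)})^2$ for periodic $f$ and $k\ge1$, with the trigonometric basis and $A_j=Cj^{-p}$. Omitting the constant function, $\lambda_j=(2\pi\lceil j/2\rceil)^{2k}$. Theorem 3 applies with $q=2k$, and the two elbows are at $p=2k+3/4$ and $p=3k+1$.

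## 5. Bayes lower bound

A *regular prior* $\pi$ is the law of a triple $(s,u,\xi)$ with $s\ge0$, $u\in U$, $Es<\infty$ and $E\xi^2<\infty$, such that

$$E[\xi\,h(s,u)]=-E\,\partial_sh(s,u)\tag{5.1}$$

for every bounded Borel function $h$ that is $C^1$ in $s$ with $\partial_sh$ bounded. Thus $\xi$ is a score for $s$, and $E(\xi\mid u)=0$. Given the triple, let $Z$ follow (3.2), and define

$$B_\pi(\eta,\beta)=E\operatorname{Var}\big(\eta L(u)-\xi/2\mid s,Z\big)-\tfrac14E\xi^2-\beta^3Es .$$

**Lemma 5.1:** *If $\beta>0$, then $M_{\mathcal P}(\eta,\beta)=\sup_\pi B_\pi(\eta,\beta)$, the supremum being over regular priors.*

A regular prior generates a prior on $\Sigma$ as follows. Take an integer $N$ and a number $c>0$, and put

$$x_j=A_j\exp(-4\sigma^2\lambda_js/c)\quad(j\le N),\qquad x_j=\pm x_j(u)\quad(j>N).\tag{5.2}$$

The signs are independent and symmetric. The $x_j(u)\in[0,A_j]$ are Borel functions, all but finitely many of which vanish. The low frequencies thus move from a vertex along the gradient flow of $Q$. Write $H(u)=\sum_{j>N}\lambda_jx_j(u)^2$ and $y'=(y_j)_{j>N}$.

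**Lemma 5.2:** *For any nonnegative sequences with $\sum\lambda_jA_j^2<\infty$ and any $\sigma>0$,*

$$R(\sigma)\ge4\sigma^2S_2(N)-\frac{32\sigma^4S_3(N)}c\,Es-\frac{c^2}4E\xi^2+E\operatorname{Var}\big(H(u)-c\xi/2\mid s,y'\big).$$

For Theorem 3 we take $N=[nt_0]$ and

$$x_j(u)^2=\eta'u_k\lambda_j\Big/\sum_{i\in\mathcal B_k}\lambda_i^2\qquad(j\in\mathcal B_k),\tag{5.3}$$

with $x_j(u)=0$ beyond the last block. Then $H(u)=\eta'L(u)$.

**Lemma 5.3:** *One can choose $\eta'\sim\eta$ so that $x_j(u)\le A_j$ in (5.3) for all $u\in U$. For a fixed regular prior and any square integrable $X=X(s,u,\xi)$, we then have*

$$\liminf_{\sigma\to0}E\operatorname{Var}(X\mid s,y')\ge E\operatorname{Var}(X\mid s,Z).$$

## 6. General hyperrectangles

The Airy term does not require regular variation.

**Theorem 4:** *Let $\lambda_j,A_j\ge0$ and $\sum\lambda_jA_j^2<\infty$. For every $N$ and every $\sigma>0$,*

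$$R(\sigma)\ge4\sigma^2S_2(N)-\alpha\big(32\sigma^4S_3(N)\big)^{2/3}.\tag{6.1}$$

*Suppose also that $0<S_3(\infty)<\infty$ and that, for some $N=N(\sigma)$,*

$$\sigma^4\sum_{j\le N}\lambda_j^2+\Big(\sum_{j>N}\lambda_jA_j^2\Big)^2=o(\sigma^{8/3}).\tag{6.2}$$

*Then*

$$R(\sigma)=4\sigma^2S_2(\infty)-\alpha\big(32S_3(\infty)\big)^{2/3}\sigma^{8/3}+o(\sigma^{8/3}).$$

**Remark:** Apply this with a single coordinate and rescale. The minimax risk for $\theta^2$, from one $N(\theta,1)$ observation with $|\theta|\le A$, is $4A^2-(2^{10/3}\alpha+o(1))A^{4/3}$ as $A\to\infty$. Theorem 2 of Fan (1988) gives the first term.

## 7. Proofs

### Preliminaries

We use the uniform convergence theorem and Karamata's theorem (Bingham, Goldie and Teugels (1987), Chapter 1). Let $r_j$ be regularly varying with index $\rho$. These theorems state that:

- $r_{[nt]}/r_n\to t^\rho$ uniformly on compact subsets of $(0,\infty)$, and $r_n=n^{\rho+o(1)}$;
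- $\sum_{j\le n}r_j\sim nr_n/(\rho+1)$ if $\rho>-1$;
- $\sum_{j>n}r_j\sim nr_n/|\rho+1|$ if $\rho<-1$.

In particular $n\to\infty$, $\sqrt nA_n^2\sim\sigma^2$ and $\eta\sim\sigma^2\sqrt n\,\lambda_n$. For fixed $0<t<t'$,

$$\sigma^4\sum_{j\le nt}\lambda_j^2\sim\frac{\eta^2t^a}a,\qquad\sum_{j>nt}\lambda_jA_j^2\sim\frac{\eta t^{-b}}b,\qquad\sigma^2\!\!\sum_{nt<j\le nt'}\!\!\lambda_j^2A_j^2=O\Big(\frac{\eta^2}{\sqrt n}\Big).\tag{7.1}$$

Since $q>-1/2$, we also have $\sigma^2\max_{j\le n}\lambda_j=o(\eta)$. Next,

$$S_3(\infty)=\infty\quad\text{implies}\quad\beta=o(\eta).\tag{7.2}$$

Indeed, divergence forces $3q-2p\ge-1$. Then $\beta^3\le n^{2+3q-6p+o(1)}$, whereas $\eta^3=n^{3+3q-6p+o(1)}$.

Define

$$\tau=\Big(\frac d{8b(a+2b)}\Big)^{1/(a+2b)},\qquad g(t)=\min(\tau^{-d}t^q,\,t^{-2p}),\qquad w(t)=\tau^dg(t).$$

Integration over $(0,\infty)$ gives

$$\int w^2=\frac{2d\,\tau^a}{a(a+2b)},\qquad \bar b:=\frac12\int(t^q-w)t^{-2p}=\frac{d\,\tau^{-b}}{2b(a+2b)},\qquad\int t^qg=\frac{d\,\tau^{-b}}{ab}.$$

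Consequently,

$$2\int w^2+\bar b^2=K_Q,\qquad\int g^2=8\gamma,\qquad\Big(\int t^qg\Big)^2=4(1+\gamma)K_Q .\tag{7.3}$$

Finally, let $\psi(s)$ be the positive multiple of $\mathrm{Ai}(s-\alpha)$ with $\int_0^\infty\psi^2=1$. It vanishes at $0$, is positive on $(0,\infty)$, decays rapidly, and satisfies $\psi''=(s-\alpha)\psi$. Integration by parts gives

$$\int_0^\infty(\psi'^2+s\psi^2)\,ds=\alpha.\tag{7.4}$$

If $s$ has density $\psi^2$ and is independent of $u$, then $\xi=2\psi'(s)/\psi(s)$ satisfies (5.1).

### Proof of Theorem 1

The estimator $c_0+\sum w_j(y_j^2-\sigma^2)$ has risk

$$\Big(c_0+\sum(w_j-\lambda_j)x_j^2\Big)^2+\sum w_j^2(2\sigma^4+4\sigma^2x_j^2).\tag{7.5}$$

*Upper bound.* Take $w_j=\lambda_j\min(1,(n\tau/j)^d)$ and $c_0=\frac12\sum(\lambda_j-w_j)A_j^2$. The absolute bias is at most $c_0$. By regular variation,

$$c_0\sim\bar b\eta,\qquad2\sigma^4\sum w_j^2\sim2\eta^2\int w^2,\qquad4\sigma^2\sum w_j^2A_j^2\le V+O(\eta^2/\sqrt n).$$

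Now use (7.3).

*Lower bound.* We bound the Bayes risk under a finitely supported prior with independent symmetric signs. It suffices to treat polynomials, since the bound passes to mean square limits. Averaging over sign changes of the $y_j$ does not increase the Bayes risk, so we may assume the form (7.5).

Fix $0<t_0<1<t_1$. Let $N=[nt_0]$, $\lambda^*=\max_{j\le N}\lambda_j$ and $h>0$. Let $\varrho$ have mean zero and take the values $h$ and $-1/\lambda^*$, so that its variance is $h/\lambda^*$. Let $\iota$ be an independent Bernoulli$(1/2)$ variable. Put

$$x_j^2=\theta_j(1+\lambda_j\varrho),\qquad\theta_j=A_j^2/(1+h\lambda_j)\qquad(j\le N),$$

$$x_j^2=\iota g_j,\qquad g_j=A_j^2\min\big(1,(j/(n\tau))^d\big)\qquad(N<j\le nt_1),$$

and let the other coordinates vanish. This prior is supported in $\Sigma$.

Write $D=\sum_{j\le N}(w_j-\lambda_j)\lambda_j\theta_j$, and let $\sum'$ denote summation over $N<j\le nt_1$. The prior mean of the squared bias is at least the prior variance of the bias. Hence the Bayes risk is at least

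$$\Big[\frac{hD^2}{\lambda^*}+4\sigma^2\sum_{j\le N}w_j^2\theta_j\Big]+\Big[\frac14\Big({\sum}'(w_j-\lambda_j)g_j\Big)^2+2\sigma^4{\sum}'w_j^2\Big].$$

In the first bracket use $w_j^2\ge\lambda_j^2+2\lambda_j(w_j-\lambda_j)$ and $\theta_j\ge A_j^2(1-h\lambda_j)$, and minimize over $D$. This gives the lower bound

$$4\sigma^2S_2(N)-4\sigma^2hS_3(n)-16\sigma^4\lambda^*/h .$$

For the best $h$ it equals $4\sigma^2S_2(N)-(8\beta^3\sigma^2\lambda^*)^{1/2}=V+o(\omega^2)$.

The minimum of the second bracket over the $w_j$ is

$$\frac{\frac14(\sum'\lambda_jg_j)^2}{1+\sum'g_j^2/(8\sigma^4)}\ \sim\ \eta^2\,\frac{\frac14\big(\int_{t_0}^{t_1}t^qg\big)^2}{1+\frac18\int_{t_0}^{t_1}g^2}.$$

By (7.3), the last fraction tends to $K_Q$ as $t_0\to0$ and $t_1\to\infty$. ∎

### Proof of Theorem 2

For $u\in U$, the function $\theta=\sum_k(2u_k/v_k)t^q1_{I_k}$ is allowed in (3.1), and its functional equals $L(u)$. In this subfamily the statistics $\int_{I_k}t^qdZ$ are sufficient and follow (3.2). Hence $K\ge K_{\mathcal P}$.

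For the other direction, $t^{q-2p}=t^{2q}t^{-d}$ gives

$$\int_{I_k}t^{q-2p}dt<\kappa\bar u_k .\tag{7.6}$$

Thus, for any allowed $\theta$, the variables $\kappa^{-1}\int_{I_k}t^qdZ+\sqrt{(1-\kappa^{-2})v_k}\,\varepsilon_k$ follow (3.2) for some $u\in U$. Apply to them a nearly minimax estimator of $L(u)$, multiply by $\kappa$, and add $\int_0^{t_0}t^qdZ$. The added term is independent of the rest and is unbiased for $\int_0^{t_0}t^q\theta$, with variance $2t_0^a/a$. The omitted tail of the functional is at most $t_m^{-b}/b$. This proves (3.3).

Next consider $\theta=(1+\vartheta)g/2$ with $|\vartheta|\le1$. By sufficiency and (7.3),

$$K\ge(1+\gamma)K_Q\,r(\gamma),$$

where $r(\gamma)$ is the minimax risk for $\vartheta\in[-1,1]$ from one $N(\sqrt\gamma\,\vartheta,1)$ observation. Donoho, Liu and MacGibbon (1990) prove that the linear minimax risk for a bounded normal mean is at most $1.25$ times the minimax risk. Hence $r(\gamma)\ge0.8/(1+\gamma)$.

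Also, with $z$ standard normal, the uniform prior on $\{-1,1\}$ has Bayes risk

$$e^{-\gamma/2}E\operatorname{sech}(\sqrt\gamma\,z)\ \ge\ e^{-\gamma/2}(1+\gamma)^{-1/2}\ \ge\ 1-\gamma,\tag{7.7}$$

because $\cosh x\le e^{x^2/2}$. This proves the lower bound in (3.4).

Finally, $\hat L=\int w\,dZ+\bar b$ has bias in $[-\bar b,\bar b]$ and risk at most $K_Q$. The variable $X=\int_1^2w\,dZ$ is normal, with a fixed variance $v=\operatorname{Cov}(\hat L,X)>0$. Its mean is nonnegative and bounded uniformly in $\theta$. Put $c=(1+\bar b)/v$. Gaussian integration by parts gives

$$E\Big[\Big(\hat L-\int t^q\theta\Big)e^{cX}\Big]=(\text{bias}+cv)\,Ee^{cX}\ge1 .$$

Therefore $\hat L-\epsilon e^{cX}$ has risk at most $K_Q-2\epsilon+\epsilon^2\sup_\theta Ee^{2cX}$. This is less than $K_Q$ for small $\epsilon>0$. ∎

### Proof of Lemma 5.1

After $s$ is rescaled by $\beta^3$, definition (4.2) reads $M_{\mathcal P}=\inf_\delta\sup_{s,u}G_\delta$, where

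$$G_\delta(s,u)=E_u\big[(\delta-\eta L)^2-\partial_s\delta\big]-\beta^3s .$$

For a regular prior, apply (5.1) to $h=E_u\delta(s,Z)$ and use $E[\xi L]=0$. This gives

$$EG_\delta=E(\delta-\eta L+\xi/2)^2-\tfrac14E\xi^2-\beta^3Es .$$

The class $\mathcal D$ is dense in $L^2$ of the law of $(s,Z)$. Hence

$$\inf_{\delta\in\mathcal D}EG_\delta=B_\pi .\tag{7.8}$$

It follows that $B_\pi\le M_{\mathcal P}$. Together with the choice $\delta=0$, this shows that $M_{\mathcal P}$ is finite.

For the converse, let $C_\delta$ be the set of probability measures $\mu$ on $[0,\infty)\times U$ with $\int G_\delta\,d\mu\ge M_{\mathcal P}$. The function $G_\delta+\beta^3s$ is bounded and continuous. So $C_\delta$ is weakly closed and $\int s\,d\mu$ is bounded on it. Hence $C_\delta$ is weakly compact.

Take $\delta_1,\dots,\delta_l\in\mathcal D$. Since $G_\delta$ is convex in $\delta$, every convex combination of the $G_{\delta_i}$ has supremum at least $M_{\mathcal P}$. All these suprema are attained in one compact set. Apply the minimax theorem to the bilinear game between the simplex of weights and the probability measures on that set. It yields a member of $\bigcap_iC_{\delta_i}$. By compactness, some $\mu$ belongs to every $C_\delta$.

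Draw $(s_0,u)$ from $\mu$, and draw $s_1$ independently with density $\psi^2$. Set

$$s=s_0+\epsilon s_1,\qquad\xi=\frac{2\psi'(s_1)}{\epsilon\,\psi(s_1)}.$$

Integration by parts in $s_1$ shows that this prior is regular. Since $\mathcal D$ is invariant under translations in $s$, conditioning on $s_1$ gives $EG_\delta\ge M_{\mathcal P}-\epsilon\beta^3Es_1$ for all $\delta$. Use (7.8) and let $\epsilon\to0$. ∎

### Proof of Lemma 4.1

(a) We first construct, for any $\epsilon>0$, a smooth compactly supported function $\phi$ with

$$\phi^2-\phi'-s\le-\alpha+2\epsilon\qquad(s\ge0).\tag{7.9}$$

Let $f(s)=-\psi'(s+\epsilon)/\psi(s+\epsilon)$, so that $f^2-f'=s+\epsilon-\alpha$. Let $\chi=\cos^2\vartheta$, where $\vartheta$ is smooth, vanishes on $[0,\alpha]$, equals $\pi/2$ for large $s$, and satisfies $\vartheta'^2\le\epsilon$. For $\phi=\chi f$,

$$\phi^2-\phi'=\chi(f^2-f')-\chi(1-\chi)f^2-\chi'f\le\chi\,(s+\epsilon-\alpha)+\vartheta'^2 .$$

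Since $\chi=1$ on $[0,\alpha]$, this gives (7.9). Extend $\phi$ smoothly to $s<0$.

There is also a function $\delta_0(z)$ in $\mathcal D$ with maximum risk at most $K_{\mathcal P}+\epsilon$ in (3.2). To obtain it, approximate a bounded nearly minimax rule in $L^2(\bar\varphi\,dz)$. Here $\bar\varphi$ is the supremum over $u\in U$ of the densities of $Z$, which is integrable.

The choice $\delta=\eta\delta_0$ shows that $M_{\mathcal P}(\eta,\beta)\le K_{\mathcal P}\eta^2$. For $\beta=0$, taking $s=0$ in (4.2) shows that equality holds. By Theorem 2, this settles the case $\beta=0$.

Let $\beta>0$. For $r>0$ put $c=(1+r)^{1/3}$ and

$$\delta(s,z)=\eta\delta_0(z)+\beta c^{-2}\phi(cs/\beta^2).$$

Use $(x+y)^2\le(1+1/r)x^2+(1+r)y^2$ and (7.9), and let $\epsilon\to0$. We obtain

$$M\le(1+1/r)K\eta^2-\alpha\beta^2(1+r)^{-1/3}\le K\eta^2-\alpha\beta^2+K\eta^2/r+\alpha\beta^2r/3 .$$

Taking the infimum over $r$ gives the upper bound.

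For the lower bound, let $s=s_1/\beta$ and $\xi=2\beta\psi'(s_1)/\psi(s_1)$, where $s_1$ has density $\psi^2$. Let $u$ be independent of $s_1$, with a least favorable distribution for (3.2). By (7.4), $B_\pi=K_{\mathcal P}\eta^2-\alpha\beta^2$. Apply Lemma 5.1 and take the supremum over grids.

(b) Homogeneity follows on replacing $\delta(s,z)$ by $t\delta(s/t^2,z)$. By Lemma 5.1, $M(1,\beta)$ is a supremum of affine functions of $\beta^3$ for $\beta>0$. It is finite by (a), so it is continuous there. Homogeneity gives continuity in the open quadrant, and (a) gives continuity at the axes.

(c) Take a grid in which $I_k=(t,2t]$ for some $k$. Let $s$ have density $\psi^2$. Put $u_k=\bar u_k\iota$ and $u_i=0$ for $i\ne k$, where $\iota\in\{0,1\}$ and

$$P(\iota=1\mid s)=\pi_s=(1+e^{2\epsilon s})^{-1}.$$

This prior is regular with $\xi=2\psi'/\psi-2\epsilon(\iota-\pi_s)$. Hence

$$M(\eta,1)+\alpha\ge(\eta\bar u_k+\epsilon)^2\,E\operatorname{Var}(\iota\mid s,Z)-\epsilon^2/4 .$$

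Put $\gamma'=\bar u_k^2/(4v_k)$. As $t\to\infty$, we have $v_k\to\infty$ and $\gamma'\to0$. Fix $t$ with $\gamma'<1$ and choose $\epsilon=\eta\bar u_k(1-\gamma')/\gamma'$. As $\eta\to0$, dominated convergence and (7.7) show that $E\operatorname{Var}(\iota\mid s,Z)$ has a limit of at least $(1-\gamma')/4$. Therefore

$$\liminf_{\eta\to0}\,(M(\eta,1)+\alpha)/\eta^2\ge v_k(1-\gamma').$$

Let $t\to\infty$. ∎

### Proof of Lemma 5.2

Since $Q$ is bounded on $\Sigma$, it suffices to consider bounded estimators $T$. Under the prior (5.2), put

$$e=T-Q(x),\qquad F=2\sigma\sum_{j\le N}\lambda_jx_jz_j,\qquad V_s=4\sigma^2\sum_{j\le N}\lambda_j^2x_j^2 .$$

Given $(s,u,\xi)$, the variable $F$ has mean zero and variance $V_s$. The derivative in $s$ of the log density of $(y_1,\dots,y_N)$ is $-2F/c$, and $\partial_sQ=-2V_s/c$. Thus $h(s,u)=E(e\mid s,u)$ is bounded and has the bounded continuous derivative

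$$\partial_sh=\frac2c\big(V_s-E(eF\mid s,u)\big).$$

Given $(s,u)$, the data are independent of $\xi$. So (5.1) yields $E[e(F-c\xi/2)]=EV_s$. Also $E(F-c\xi/2)^2=EV_s+c^2E\xi^2/4$. Expanding the square gives the identity

$$Ee^2=EV_s-\frac{c^2}4E\xi^2+E(e-F+c\xi/2)^2 .\tag{7.10}$$

The variable $e-F+c\xi/2$ is a function of $(s,y)$ minus $H(u)-c\xi/2$. Given $s$, the vector $(y_1,\dots,y_N)$ is independent of $(u,\xi,y')$. Hence the last term of (7.10) is at least $E\operatorname{Var}(H(u)-c\xi/2\mid s,y')$.

Finally, $e^{-t}\ge1-t$ gives $V_s\ge4\sigma^2S_2(N)-32\sigma^4S_3(N)s/c$. ∎

### Proof of Lemma 5.3

We have $\sum_{\mathcal B_k}\lambda_i^2\sim n\lambda_n^2v_k/2$. Therefore, uniformly in $j\in\mathcal B_k$ and $u\in U$,

$$x_j(u)^2/A_j^2\le(1+o(1))\,\frac{\eta'}\eta\Big(\frac j{nt_k}\Big)^d\le(1+o(1))\,\frac{\eta'}\eta .$$

This proves the first assertion.

Write $x_j(u)^2/\sigma^2=u_kc_j$ for $j\in\mathcal B_k$. Then $\max c_j=O(n^{-1/2})$ and $\sum_{\mathcal B_k}c_j^2\to2/v_k$. Let $P_0$ be the law of $y'$ under pure noise, and put $\tilde y_j=y_j/\sigma$. Given $u$, the density of $y'$ with respect to $P_0$ is

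$$\Lambda_\sigma(u)=\prod_k\prod_{j\in\mathcal B_k}e^{-u_kc_j/2}\cosh\big(\sqrt{u_kc_j}\,\tilde y_j\big).$$

Since $\log\cosh x\ge x^2/2-x^4/12$ for all real $x$,

$$\log\Lambda_\sigma(u)\ge\sum_k\Big(\frac{u_kZ_k^\sigma}{v_k}-\frac{u_k^2}{12}\sum_{j\in\mathcal B_k}c_j^2\tilde y_j^4\Big),\qquad Z_k^\sigma=\frac{v_k}2\sum_{j\in\mathcal B_k}c_j(\tilde y_j^2-1).$$

Under $P_0$, Lyapunov's theorem shows that $Z^\sigma$ converges in law to $Z^0\sim N(0,\operatorname{diag}(v_k))$. Chebyshev's inequality shows that $\frac1{12}\sum_{\mathcal B_k}c_j^2\tilde y_j^4\to1/(2v_k)$ in probability. As $U$ is bounded,

$$\Lambda_\sigma(u)\ge e^{-\epsilon_\sigma}\Lambda(u,Z^\sigma),\qquad\Lambda(u,z)=\exp\sum_k\frac{u_kz_k-u_k^2/2}{v_k},$$

where $\epsilon_\sigma$ does not depend on $u$ and tends to zero in $P_0$-probability.

Define $\Gamma(z)=\inf_fE_\pi[(f(s)-X)^2\Lambda(u,z)]$, the infimum being over Borel functions $f$. The function $\Gamma$ is finite and nonnegative. It is continuous, because $\Lambda(u,z')/\Lambda(u,z)\to1$ uniformly in $u$ as $z'\to z$.

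By Fubini's theorem, any estimator of $X$ based on $(s,y')$ has mean squared error at least $E_{P_0}[e^{-\epsilon_\sigma}\Gamma(Z^\sigma)]$. By Fatou's lemma for convergence in law, the lower limit of this quantity is at least $E\,\Gamma(Z^0)$.

Since $\Lambda(u,z)$ is the likelihood ratio in (3.2), the infimum defining $\Gamma(z)$ is attained at $f(s)=E(X\mid s,Z=z)$. Hence $E\,\Gamma(Z^0)=E\operatorname{Var}(X\mid s,Z)$. ∎

### Proof of Theorem 3

Take a sequence $\sigma\to0$ along which $(\eta,\beta)/\omega$ converges, say to $(\eta_0,\beta_0)$. By compactness and Lemma 4.1(b), it suffices to show that $(R-V)/\omega^2\to M(\eta_0,\beta_0)$ along every such sequence.

*Lower bound.* Fix a grid and a regular prior. Apply Lemma 5.2 with (5.3) and $c=\omega$. By (7.1), $4\sigma^2S_2(N)=V+o(\omega^2)$. Also $S_3(N)\le S_3(n)$. Thus

$$\frac{R-V}{\omega^2}\ge E\operatorname{Var}\Big(\frac{\eta'}\omega L-\frac\xi2\Bigm| s,y'\Big)-\frac14E\xi^2-\frac{\beta^3}{\omega^3}Es+o(1).$$

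Since $L$ is bounded, replacing $\eta'/\omega$ by $\eta_0$ changes the right side by $o(1)$. By Lemma 5.3, its lower limit is at least $B_\pi(\eta_0,\beta_0)$. This is at least $B_\pi(\eta_0,\beta_1)$ for each $\beta_1>\beta_0$. Taking suprema over priors and grids, Lemma 5.1 gives the lower bound $M(\eta_0,\beta_1)$. Let $\beta_1\downarrow\beta_0$.

*Upper bound.* If $\beta_0=0$, take $J=0$ and $\beta_J=0$. If $\beta_0>0$, then (7.2) shows that $S_3(\infty)<\infty$ and $\omega\asymp\sigma^{4/3}$. In that case fix any $J\ge1$ and put

$$\beta_J^3=\lim\,32\sigma^4S_3(J)/\omega^3=\beta_0^3\,S_3(J)/S_3(\infty).$$

Fix a grid and $\delta\in\mathcal D$, and let $T$ be the estimator (4.1). For small $\sigma$ we have $J\le N\le n$. All error terms below are uniform in $x\in\Sigma$. Put

$$s=E\hat s=\frac{4\sigma^2}{\omega^2}\sum_{j\le J}\lambda_j^2(A_j^2-x_j^2)\ge0,\qquad u_k=E\hat Z_k=\frac1{\kappa\eta}\sum_{j\in\mathcal B_k}\lambda_jx_j^2 .$$

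By (7.1) and (7.6), $u\in U$ for small $\sigma$. Write

$$e_l=\sum_{j\le l}\lambda_j(y_j^2-\sigma^2-x_j^2),\qquad Q_\infty=\sum_{j>nt_m}\lambda_jx_j^2 .$$

Then $T-Q=e_N+\tilde e$, where

$$\tilde e=\kappa^{-1}\omega\,\delta(\hat s,\hat Z)-\kappa\eta L(u)-Q_\infty .$$

We bound $Ee_N^2$, $E\tilde e^2$ and $E[e_N\tilde e]$ in turn. First, by (7.1),

$$Ee_N^2=\sum_{j\le N}\lambda_j^2(4\sigma^2x_j^2+2\sigma^4)\le V-\omega^2s+\omega^2\big(2t_0^a/a+o(1)\big).\tag{7.11}$$

Second, the only part of $\hat Z_k-u_k$ that depends on $x$ is $2\sigma(\kappa\eta)^{-1}\sum_{\mathcal B_k}\lambda_jx_jz_j$. By (7.1), its variance is $O(n^{-1/2})$. The remaining parts are independent over $k$ and converge in law to $N(0,v_k)$, by Lyapunov's theorem. Consequently,

$$Eh(\hat Z)-E_uh(Z)\to0\tag{7.12}$$

uniformly in $x$ and over functions $h$ with a common bound and a common Lipschitz constant.

If $J=0$, then $\hat s=s=0$. Otherwise $\|\hat s-s\|_4=O(\sigma^3/\omega^2)=O(\sigma^{1/3})$. Using $(x+y)^2\le\kappa^2x^2+\kappa^2y^2/(\kappa^2-1)$, we obtain

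$$\frac{E\tilde e^2}{\omega^2}\le E_u\big(\delta(s,Z)-\kappa^2\eta_0L(u)\big)^2+\frac{\kappa^2t_m^{-2b}}{(\kappa^2-1)b^2}+o(1).\tag{7.13}$$

Third, independence gives $E[e_N\tilde e]=\kappa^{-1}\omega E[e_J\delta(\hat s,\hat Z)]$. This vanishes if $J=0$. Otherwise, expand

$$\delta(\hat s,\hat Z)=\delta(s,\hat Z)+(\hat s-s)\,\partial_s\delta(s,\hat Z)+O\big((\hat s-s)^2\big).$$

The pair $(e_J,\hat s)$ is independent of $\hat Z$, so the first term contributes nothing. Since $\|e_J\|_2=O(\sigma)$, the remainder contributes $O(\omega\sigma^{5/3})=o(\omega^2)$. For the middle term,

$$E[e_J(\hat s-s)]=-\frac{4\sigma^2}{\omega^2}\sum_{j\le J}\lambda_j^3(4\sigma^2x_j^2+2\sigma^4),\qquad\sum_{j\le J}\lambda_j^3x_j^2=S_3(J)+O(s\,\omega^2/\sigma^2),$$

and $\omega^2/\sigma^2\to0$. With (7.12), we get in both cases

$$\frac{2E[e_N\tilde e]}{\omega^2}=-\frac{\beta_J^3}\kappa\,E_u\partial_s\delta(s,Z)+o(1)(1+s).\tag{7.14}$$

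Adding (7.11), (7.13) and (7.14) gives

$$\frac{E(T-Q)^2-V}{\omega^2}\le E_u\Big[(\delta-\kappa^2\eta_0L)^2-\frac{\beta_J^3}\kappa\partial_s\delta\Big]-s+\Delta+o(1)(1+s),\tag{7.15}$$

where

$$\Delta=\frac{2t_0^a}a+\frac{\kappa^2t_m^{-2b}}{(\kappa^2-1)b^2}.$$

The expectation on the right of (7.15) is bounded in $(s,u)$. Only a fixed bounded range of $s$ therefore matters for the supremum, and the last term is negligible there. Taking the infimum over $\delta$,

$$\limsup\,(R-V)/\omega^2\le M\big(\kappa^2\eta_0,\ \kappa^{-1/3}\beta_J\big)+\Delta .$$

Use geometric grids with $\kappa$ fixed, $t_0\to0$ and $t_m\to\infty$, so that $\Delta\to0$. Then let $\kappa\downarrow1$ and, if $\beta_0>0$, let $J\to\infty$. Continuity of $M$ completes the proof. ∎

### Proof of Corollary 4.1

Here $n\sim\sigma^{-4/(4p-1)}$, $\eta^2\sim\sigma^\nu$ and $\eta^2/\sigma^2\sim n^{2q-2p+3/2}$.

If $p<q+3/4$, the bound $S_2(n)\le n^{\max(2q-2p+1,\,0)+o(1)}$ gives $V=o(\eta^2)$. If $p\ge q+3/4$, then $V=4\zeta(2p-2q)\sigma^2+O(\eta^2/\sqrt n)$.

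The sign of $\nu-8/3$ is that of $p-1-3q/2$. If $p<1+3q/2$, then $\beta=o(\eta)$: either $\beta^2\asymp\sigma^{8/3}$, or (7.2) applies. If $p\ge1+3q/2$, then $2p-3q\ge2$ and $\beta^3\sim32\zeta(2p-3q)\sigma^4$. For $p>1+3q/2$ we have $\eta=o(\beta)$, while at equality $\zeta(2p-3q)=\pi^2/6$. Now apply Theorem 3 and Lemma 4.1. ∎

### Proof of Corollary 4.2

By Theorems 1 and 3,

$$R_Q-R=K_Q\eta^2-M(\eta,\beta)+o(\omega^2).$$

The function $K_Q\eta^2-M(\eta,\beta)$ is continuous and homogeneous of degree two. It is at least $(K_Q-K)\eta^2$, and it equals $\alpha\beta^2$ when $\eta=0$. Since $K<K_Q$, it has a positive minimum on the quarter circle $\eta^2+\beta^2=1$. The order of $\omega^2$ for power laws was found in the preceding proof. ∎

### Proof of Theorem 4

Inequality (6.1) is trivial if $S_3(N)=0$. Otherwise apply Lemma 5.2 with $H=0$, with $s$ of density $\psi^2$ and $\xi=2\psi'/\psi$, and with $c^3=32\sigma^4S_3(N)$. Then (7.4) gives (6.1).

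If $S_3(\infty)<\infty$, then $S_2(\infty)<\infty$ by the Cauchy–Schwarz inequality. Letting $N\to\infty$ in (6.1) gives the lower half of the expansion.

For the upper half, put $\omega^3=32\sigma^4S_3(\infty)$. Fix $\kappa>1$ and $J$ with $S_3(J)>0$, and let $c^3=S_3(J)/(\kappa S_3(\infty))$. Replacing $N$ by $\max(N,J)$ preserves (6.2). Use the estimator (4.1) with this $N$, no blocks, and $\delta(s)=c\,\phi(s/c^2)$, where $\phi$ satisfies (7.9).

The calculations (7.11), (7.13) and (7.14) apply with $L=0$, $V=4\sigma^2S_2(\infty)$ and $Q_\infty=\sum_{j>N}\lambda_jx_j^2$. With no blocks, regular variation entered them only through the two terms of $\Delta$. By (6.2), those terms are now $o(1)$. Hence

$$\limsup_{\sigma\to0}\frac{R(\sigma)-4\sigma^2S_2(\infty)}{\omega^2}\le\sup_{s\ge0}\,(\delta^2-c^3\delta'-s)\le c^2(-\alpha+2\epsilon).$$

Let $\epsilon\to0$, $\kappa\downarrow1$ and $J\to\infty$. ∎
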